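# THE RECOVERY THRESHOLD OF $\ell_{1-2}$ MINIMIZATION ON THE IMAGE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements are needed to recover an image by minimizing $\ell_{1-2}$ on its gradient, that is, anisotropic minus isotropic total variation (TV). For a class of images with $n$ pixels and $k$ edge pixels that includes the Shepp–Logan phantom, Gaussian measurements have a sharp threshold at $2\kappa n/\log(n/k)$. Here $\kappa=0.32306\ldots$ is the residual entropy of the triangular Ising antiferromagnet. Above the threshold the image is the unique minimizer. Below it the image is not even a local minimizer, although $O(k\log^3n)$ measurements suffice for TV and for the difference of convex functions algorithm (DCA). For Fourier data we prove that the phantom is not a local minimizer for any mask with at most $n/\log^{10}n$ frequencies. Finally, when the isotropic term has weight $\alpha<1$, the Gaussian sample complexity is $\min\{k/(1-\alpha)^2,n\}$ up to logarithmic factors.

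**Key words.** $\ell_{1-2}$ minimization, total variation, compressed sensing, MRI, sharp threshold, residual entropy

**AMS subject classifications.** 90C26, 94A08, 94A12, 82B20

## 1. Introduction

Recovery of the Shepp–Logan phantom from a few radial lines of Fourier data has been a benchmark of compressed sensing since [5]. The classical method is TV minimization. An image with $n$ pixels, whose gradient is supported on $k$ of them, is recovered in this way from $k$ times a power of $\log n$ Gaussian measurements [12, 4] or variable density Fourier samples [9, 1].

Yin, Lou, He and Xin [17] studied the non-convex metric $\|x\|_1-\|x\|_2$ and proved that it recovers sparse vectors under a restricted isometry property (RIP). For magnetic resonance imaging (MRI) they applied it to the gradient at each pixel [17, (5.3)]:

$$\min_u\ E(u):=\sum_p\Big(|D_1u(p)|+|D_2u(p)|-\sqrt{|D_1u(p)|^2+|D_2u(p)|^2}\Big)\quad\text{subject to}\quad Au=A\bar u.\tag{1.1}$$

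Running the DCA on (1.1), they reconstructed a $256\times256$ phantom $\bar u$ from 8 projections, where TV needed 10. Lou, Zeng, Osher and Xin [11] then introduced the weighted version

$$E_\alpha(u)=\alpha E(u)+(1-\alpha)\|Du\|_1,\tag{1.2}$$

in which the isotropic term is multiplied by $\alpha$, and analyzed the convergence of the DCA to stationary points.

The RIP theorem of [17] does not apply to (1.1), because a separate $\ell_2$ norm is subtracted at every pixel. This suggests a question: *how many measurements does it take for the phantom to be the solution of (1.1)?* We know of no earlier lower bound or threshold for this model.

One might expect somewhat fewer than for TV, which needs $O(N\log^3N)$ Gaussian measurements for an $N\times N$ phantom. We prove that the answer is

$$(2\kappa+o(1))\,\frac{N^2}{\log N},\qquad \kappa=\frac2\pi\int_0^{\pi/3}\log(2\cos t)\,dt=0.32306\ldots$$

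The reason is that on binary images $E$ is, after a change of variables, the energy of the triangular antiferromagnet solved by Wannier [16]. Its ground states are so numerous that faint copies of them can imitate the data of almost any perturbation at negligible cost.

Section 2 establishes the Gaussian threshold. Section 3 treats deterministic matrices, and shows that (1.1) needs at least of order $N/\log^{10}N$ radial lines, however they are placed. Section 4 deals with the weighted model and the DCA. Section 5 contains concluding remarks.

**Notations.** An image is a real function on $\mathbb T=\mathbb Z_N^2$, and $n=N^2$. We use periodic forward differences $D_iu(p)=u(p+e_i)-u(p)$ and write $Du=(D_1u,D_2u)$. Norms are entrywise, and $|Du(p)|_1=|D_1u(p)|+|D_2u(p)|$. For the true image $\bar u$, let $S=\{p:D\bar u(p)\ne0\}$ and $k=|S|$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries, and $m$ is the number of rows of $A$. Logarithms are natural. The letters $c,C$ denote positive constants independent of $N$. "With high probability" (w.h.p.) means with probability tending to one. Standard facts on nets and Gaussian matrices can be found in [15].

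## 2. Theory of $\ell_{1-2}$ on the Gradient

### 2.1. Preliminaries

Write $E(u)=\sum_p\varphi(Du(p))$, where

$$\varphi(a,b)=|a|+|b|-\sqrt{a^2+b^2}=\frac{2|ab|}{|a|+|b|+\sqrt{a^2+b^2}}.$$

The function $\varphi$ is even, positively homogeneous and 1-Lipschitz in each variable. The second expression gives

$$\tfrac12\min\{|a|,|b|\}\le\varphi(a,b)\le\min\{|a|,|b|\}.\tag{2.1}$$

For every image $h$ and every $T\subseteq\mathbb T$ we also have

$$\sum_{p\in T}|Dh(p)|_1\le4\min\big\{\|h\|_1,\ \sqrt{|T|}\,\|h\|_2,\ |T|\,\|h\|_\infty\big\}.\tag{2.2}$$

**Definition 2.1.** *A pixel $p$ is* removable *if*

$$D_1\bar u(p)\,D_2\bar u(p)>0\quad\text{and}\quad D_2\bar u(p-e_1)=D_1\bar u(p-e_2)=0.$$

*A sequence of images $\bar u=\bar u_N$ is* regular *if, for some $c>0$ and all large $N$, we have $1\le k\le n^{1-c}$ and at least $ck$ pixels are removable.*

Isolated spikes are removable, and so are the outer corners of a descending staircase with unit steps. Call a set $X$ of removable pixels *separated* if the triples $T_p=\{p,p-e_1,p-e_2\}$, $p\in X$, are disjoint. Each triple meets six others, so every set of removable pixels has a separated subset with at least a seventh of its elements.

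**Definition 2.2.** *A* phantom *is a sequence $\bar u(i,j)=F(i/N,j/N)$, where $F$ is a fixed linear combination, with nonzero coefficients, of the indicators of one or more distinct closed filled ellipses in $(0,1)^2$.*

The Shepp–Logan phantom is of this form.

**Lemma 2.1.** *A phantom is regular, with $cN\le k\le CN$. It has a separated set $X$ with $|X|\ge cN$, on which $D_1\bar u$ is constant, such that*

$$\#\{(p_1,p_2,p_3,p_4)\in X^4:\ p_1-p_2=p_3-p_4\}\le CN^2\log N.\tag{2.3}$$

We prove this in the appendix. The next lemma supplies all of our descent directions.

**Lemma 2.2.** *Let $X$ be separated, and let $g$ equal $\operatorname{sgn}D_1\bar u$ on $X$ and zero elsewhere. For all images $z,w$ and all sufficiently small $s>0$,*

$$E\big(\bar u+s(g+z+w)\big)-E(\bar u)\le s\Big(-\tfrac12|X|+E(z)+12k\|z\|_\infty+4\|w\|_1\Big).\tag{2.4}$$

*Moreover, $\|D(\bar u+sg)\|_1\le\|D\bar u\|_1$.*

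*Proof.* Changing the value at $p\in X$ affects the gradient only on $T_p$. At each of $p-e_1$ and $p-e_2$, one component changes by $s$ and the other remains zero, so $\varphi$ remains zero. At $p$ both components $a,b$ decrease by $s$ in modulus, so $\varphi$ initially decreases at the rate

$$2-\frac{|a|+|b|}{\sqrt{a^2+b^2}}\ge2-\sqrt2>\frac12.$$

This proves the last assertion and gives $E(\bar u+sg)\le E(\bar u)-s|X|/2$.

The gradient of $\bar u+sg$ vanishes outside $S\cup\bigcup_{p\in X}T_p$, a set of at most $3k$ pixels. Adding $sz$ costs at most $sE(z)$ outside this set, and at most $12sk\|z\|_\infty$ on it by (2.2). Adding $sw$ then costs at most $4s\|w\|_1$. $\square$

A $\pm1$ array on a rectangle in $\mathbb Z^2$ is *admissible* if no triple $p,p+e_1,p+e_2$ in the rectangle has the value at $p$ different from both other values. Let $Z(a,b)$ count the admissible $a\times b$ arrays. This count is submultiplicative in each variable. Hence

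$$\kappa:=\lim_{L\to\infty}L^{-2}\log Z(L,L)\ \text{ exists, and }\ Z(a,b)\ge e^{\kappa ab}\ \text{ for all }a,b.\tag{2.5}$$

After multiplication by $(-1)^{x+y}$, admissibility says that no triangle $\{p,p+e_1,p+e_2\}$ is monochromatic. These are the ground states of the Ising antiferromagnet on the triangular lattice. Their growth rate is the residual entropy of that model (see [2]), and Wannier [16] computed it to be the number stated in Section 1. The proofs below use only (2.5) and $\kappa>0$. Put

$$m_*=\frac{2\kappa n}{\log(n/k)}.$$

### 2.2. Exact recovery above the threshold

We first show that grayscale images of low energy have no more level structures, on the exponential scale, than binary ones. The argument uses the familiar description of ground states by non-intersecting paths; compare [3].

**Lemma 2.3.** *Let $\mathcal P_d$ be the set of partitions of $\mathbb T$ into at most $d$ connected classes such that all but at most $d$ pixels $p$ share a class with $p+e_1$ or $p+e_2$. If $d=o(n)$, then $\log|\mathcal P_d|\le(\kappa+o(1))n$.*

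*Proof.* Call a grid edge *cut* if its endpoints lie in different classes. Since the classes are connected, the cut edges determine the partition.

Consider the unit square with lower left vertex $p$. Let $i(p)$ count its cut sides among the bottom and left ones, and let $j(p)$ count those among the top and right ones. Then $\sum_pi(p)=\sum_pj(p)$. A square cannot have exactly one cut side, so $i(p)\le1$ implies $j(p)\ge i(p)$. At most $d$ squares have $i(p)=2$, so at most $2d$ have $j(p)>i(p)$. Thus all but $3d$ squares are *good*, meaning that $i(p)=j(p)\le1$.

Fix $L$ and place $\lfloor N/L\rfloor^2$ disjoint $L\times L$ boxes of pixels in $\mathbb T$. Suppose all squares inside a box are good. Each then has an even number of cut sides, so the cut edges in the box are the sign changes of a $\pm1$ array. This array is admissible because $i(p)\le1$.

There are at most $3d$ other boxes, and at most $2n/L+4NL$ edges lie inside no box. Specifying the exceptional boxes and then the cut edges gives

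$$\log|\mathcal P_d|\le\frac n{L^2}\log\big(2Z(L,L)\big)+\Big(6dL^2+\frac{2n}L+4NL\Big)\log2.$$

Divide by $n$, let $N\to\infty$, and then let $L\to\infty$. $\square$

**Theorem 2.1.** *Fix $c,\varepsilon>0$ and let $1\le k\le n^{1-c}$. If $A$ is Gaussian and $m\ge(1+\varepsilon)m_*$, then w.h.p. every image $\bar u$ whose gradient is supported on at most $k$ pixels is the unique solution of (1.1).*

*Proof.* Adding rows shrinks the kernel, so we may take $m=\lceil(1+\varepsilon)m_*\rceil$. This is of order $n/\log n$.

Suppose that $h\in\ker A\setminus\{0\}$ and $E(\bar u+h)\le E(\bar u)$ for some such $\bar u$. By (2.2),

$$\sum_{p\notin S}\varphi(Dh(p))\le\sum_{p\in S}|Dh(p)|_1\le4\sqrt k\,\|h\|_2.$$

This inequality is homogeneous, so we may rescale to $\|h\|_2=1$. Then (2.1) gives

$$\sum_{p\notin S}\min_i|D_ih(p)|\le8\sqrt k.\tag{2.6}$$

Put $B=\lceil\log^2n\rceil$ and $\tau=B\sqrt k/n$, and use coordinates in $\{0,\dots,N-1\}$. Call $p$ a *root* if at least one of the following holds:

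- $p\in S$;
- $\min_i|D_ih(p)|>\tau$;
- a coordinate of $p$ equals $N-1$ or is congruent to $-1$ modulo $B$.

By (2.6), there are at most $d:=\lfloor11n/B\rfloor$ roots when $N$ is large.

From every other pixel $p$, draw an arrow to a neighbor $p+e_i$ with $|D_ih(p)|\le\tau$. Following the arrows from $p$ leads within $2B$ steps to a root $\rho(p)$. The fibers of $\rho$ form a partition in $\mathcal P_d$, and

$$\|h-h\circ\rho\|_2\le2B\tau\sqrt n=2B^2\sqrt{k/n}=:\eta.$$

For each partition in $\mathcal P_d$, the images constant on its classes form a space of dimension at most $d$. Fix an $\eta$-net of the ball of radius 2 in this space, with at most $(5/\eta)^d$ points. Some point $v$ of one of these nets satisfies $\|h-v\|_2\le2\eta$. On the event $\|A\|\le3\sqrt n$, which holds w.h.p., it follows that

$$\|v\|_2\ge\tfrac12,\qquad\|Av\|_2\le6\eta\sqrt n.$$

For a fixed $v$ with $\|v\|_2\ge1/2$, bounding the Gaussian density by its maximum gives

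$$\mathbf P\big(\|Av\|_2\le6\eta\sqrt n\big)\le\big(C\eta\sqrt{n/m}\big)^m=\exp\Big(-\frac m2\log\frac nk+O(m\log\log n)\Big).$$

This is $\exp(-(1+\varepsilon)\kappa n+o(n))$. By Lemma 2.3, and because $d\log(5/\eta)=o(n)$, the nets contain at most $\exp(\kappa n+o(n))$ points in total. A union bound completes the proof. $\square$

### 2.3. Failure below the threshold

For the converse we need all of the entropy in (2.5), although admissible arrays can be strongly correlated. The next two lemmas show that Gaussian data can be fitted by an arbitrary family of sign vectors, at a rate governed only by its cardinality. Let $\mathcal H_q=\{\pm q^{-1/2}\}^q$.

**Lemma 2.4.** *For every $\beta>0$ there is $\delta\in(0,1)$ with the following property for large $q$. Let $Y\subseteq\mathcal H_q$ satisfy $|Y|\ge e^{\beta q}$, let $t\ge0$ and $0<\eta\le1$, and let $a\sim\mathcal N(0,I_q)$. There are nonnegative functions $Q,\Delta$ of $a$ such that*

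$$\mathbf Ee^{Q/4}\le\sqrt2,\qquad\mathbf E\Delta^2\le\delta^{-3}q^{-1/2},$$

*and*

$$\#\{y\in Y:|\langle a,y\rangle-t|\le\eta\}\ge\frac{|Y|}2\Big(\frac\eta2\,e^{-((t+1)^2+Q)/\delta^2}-\Delta\Big).\tag{2.7}$$

*Proof.* Let $\Sigma$ be the average of $yy^T$ over $Y$, so that $\operatorname{tr}\Sigma=1$. Let $U$ be spanned by its eigenvectors with eigenvalue above $1/(\delta q)$. Then $\dim U\le\delta q$. Write $y=y'+y''$ with $y'\in U$ and $y''\perp U$.

Take a $\delta$-net of the unit ball of $U$ with at most $(3/\delta)^{\delta q}$ points. If $\|y''\|_2<\delta$, then $y$ is within $2\delta$ of a net point. Two elements of $\mathcal H_q$ within $2\delta$ of the same point differ in at most $4\delta^2q$ coordinates. So the number of such $y$ is at most

$$(3/\delta)^{\delta q}\sum_{j\le4\delta^2q}\binom qj\le e^{\beta q/2},$$

provided $\delta$ is small in terms of $\beta$. Hence $Y^\circ=\{y\in Y:\|y''\|_2\ge\delta\}$ contains at least half of $Y$.

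Let $Q$ be the average of $\langle a,y'\rangle^2$ over $Y^\circ$. Jensen's inequality gives $\mathbf Ee^{Q/4}\le\sqrt2$. Let $W$ be the fraction of $y\in Y^\circ$ with $|\langle a,y\rangle-t|\le\eta$.

Condition on the projection $a'$ of $a$ onto $U$. For $y\in Y^\circ$, the variable $\langle a,y\rangle$ is then normal with mean $\langle a,y'\rangle$ and variance in $[\delta^2,1]$. Bounding its density from below and using Jensen's inequality again,

$$\mathbf E[W\mid a']\ge\frac\eta2\,e^{-((t+1)^2+Q)/\delta^2}.$$

So (2.7) holds with $\Delta=|W-\mathbf E[W\mid a']|$.

Gebelein's inequality [7] states that square integrable functions of two jointly normal variables of correlation $\varrho$ have correlation at most $|\varrho|$. The indicators associated with $y,\tilde y\in Y^\circ$ therefore have conditional covariance at most $|\langle y'',\tilde y''\rangle|/(4\delta^2)$. The average of $\langle y'',\tilde y''\rangle^2$ over $Y^\circ\times Y^\circ$ is at most

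$$4\operatorname{tr}\big((\Sigma|_{U^\perp})^2\big)\le\frac4{\delta q}.$$

The Cauchy–Schwarz inequality now gives the bound on $\mathbf E\Delta^2$. $\square$

**Lemma 2.5.** *For every $\beta>0$ there is $\nu>0$ with the following property. Let $t=(\log q)^{1/4}$ and $q^{-\nu}\le\eta\le1$, and let $Y\subseteq\mathcal H_q$ satisfy*

$$\log|Y|\ge\beta q+m\big(\log(1/\eta)+(\log q)^{3/4}\big).\tag{2.8}$$

*Fix $r\in\mathbb R^m$ with $\|r\|_2=t\sqrt m$, and let $G$ be an $m\times q$ Gaussian matrix. With probability $1-o(1)$ as $q\to\infty$, uniformly in $m,\eta,Y,r$, some $y\in Y$ satisfies $\|Gy-r\|_2\le2\eta\sqrt m$.*

*Proof.* By rotation invariance we may take $r=(t,\dots,t)$. Let $\delta$ be given by Lemma 2.4 and put $\nu=\delta^2/400$.

Starting from $Y_0=Y$, expose the rows $a_1,\dots,a_m$ in turn. If $|Y_{i-1}|<e^{\beta q}$, stop, leave all later sets unchanged, and put $Q_i=\dots=Q_m=0$. Otherwise let $Q_i,\Delta_i$ be given by Lemma 2.4 for $Y_{i-1}$ and $a_i$. Call row $i$ *bad* if

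$$Q_i>\frac{\delta^2}{20}\log q\quad\text{or}\quad\Delta_i>q^{-1/8}.$$

By Markov's inequality this has probability at most $2q^{-\delta^2/80}$ for large $q$. For a bad row put $Y_i=Y_{i-1}$. Otherwise put

$$Y_i=\{y\in Y_{i-1}:|\langle a_i,y\rangle-t|\le\eta\}.$$

In the second case, the first term inside the parentheses in (2.7) is at least $q^{-1/10-o(1)}$, which exceeds $2\Delta_i$. So in every case

$$|Y_i|\ge\frac\eta8\,e^{-((t+1)^2+Q_i)/\delta^2}\,|Y_{i-1}|>0.$$

Since $\mathbf EQ_i\le2$, w.h.p. $\sum_iQ_i\le m\sqrt{\log q}$. The total decrease of $\log|Y_i|$ is then at most $m(\log(1/\eta)+O(\sqrt{\log q}))$. By (2.8), w.h.p. the process does not stop early.

Let $y$ be the first element of $Y_m$ in a fixed ordering. If the process does not stop early, the rows that are not bad contribute at most $m\eta^2$ to $\|Gy-r\|_2^2$.

To handle the bad rows, let $y^{(i)}$ be the output of the same procedure with row $i$ skipped. It is a unit vector independent of $a_i$, and it equals $y$ when row $i$ is bad. By the Cauchy–Schwarz inequality,

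$$\mathbf E\big[(\langle a_i,y\rangle-t)^2\,1_{\{i\text{ bad}\}}\big]\le\Big(\mathbf E(\langle a_i,y^{(i)}\rangle-t)^4\cdot\mathbf P(i\text{ bad})\Big)^{1/2}\le Ct^2q^{-\delta^2/160}=o(\eta^2).$$

Thus w.h.p. the bad rows also contribute at most $m\eta^2$. $\square$

We now apply Lemma 2.5 repeatedly to the residual, as in successive refinement for source coding [6].

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$ and let $\bar u$ be regular. If $A$ is Gaussian and $m\le(1-\varepsilon)m_*$, then w.h.p. $\bar u$ is not a local minimizer of (1.1).*

*Proof.* We may take $m=\lfloor(1-\varepsilon)m_*\rfloor$. Choose a separated set $X$ with $|X|\ge ck$, and let $g$ be as in Lemma 2.2. Let $\nu$ be given by Lemma 2.5 for $\beta=\varepsilon\kappa/2$. Fix an integer $R\ge1/\nu$ and put $\eta=(k/n)^{1/(2R)}$.

Take $R$ disjoint $N\times\lfloor N/R\rfloor$ rectangles and delete from them the pixels of $X$. Call the resulting sets $B_1,\dots,B_R$. Their sizes are $q_j=(1+o(1))n/R$. Let $Y_j\subseteq\mathcal H_{q_j}$ consist of the normalized restrictions to $B_j$ of the admissible arrays on the $j$th rectangle. By (2.5),

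$$\log|Y_j|\ge\kappa q_j-k\log2=(\kappa-o(1))q_j.$$

Also $\eta\ge q_j^{-\nu}$ and

$$m\big(\log(1/\eta)+(\log q_j)^{3/4}\big)=\big((1-\varepsilon)\kappa+o(1)\big)q_j.$$

So (2.8) holds for each $j$ when $N$ is large.

Put $r_0=-Ag$. W.h.p. $\|r_0\|_2\le2\sqrt{mk}$. Suppose $r_{j-1}$ has been constructed from the columns of $A$ indexed by $X\cup B_1\cup\dots\cup B_{j-1}$. It is independent of the columns indexed by $B_j$. Put

$$t_j=(\log q_j)^{1/4},\qquad\lambda_j=\frac{\|r_{j-1}\|_2}{t_j\sqrt m}.$$

Apply Lemma 2.5 to $r_{j-1}/\lambda_j$; if $r_{j-1}=0$ there is nothing to do. W.h.p. we obtain $y_j\in Y_j$, extended by zero, such that $r_j:=r_{j-1}-\lambda_jAy_j$ satisfies

$$\|r_j\|_2\le\frac{2\eta}{t_j}\|r_{j-1}\|_2\le\eta\|r_{j-1}\|_2.$$

Since $R$ is fixed, all steps succeed w.h.p. Then $z=\sum_j\lambda_jy_j$ and $r_R$ satisfy

$$\|z\|_\infty\le\max_j\frac{2\sqrt k}{t_j\sqrt{q_j}}=o\Big(\frac{\sqrt k}N\Big),\qquad\|r_R\|_2\le2k\sqrt{m/n}=o(k).$$

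By admissibility, $\varphi(Dz)$ vanishes except along the sides of the rectangles and on the triples $T_p$, $p\in X$. Therefore

$$E(z)+12k\|z\|_\infty\le C(N+k)\|z\|_\infty=o(k).$$

Let $w$ be the solution of $Aw=r_R$ of least Euclidean norm. W.h.p. all $m$ singular values of $A$ exceed $\sqrt n/2$, so

$$\|w\|_1\le\sqrt n\,\|w\|_2\le2\|r_R\|_2=o(k).$$

Now $A(g+z+w)=0$, and the right side of (2.4) is negative. $\square$

Lemma 2.1 and Theorems 2.1 and 2.2 answer the question of Section 1.

**Corollary 2.1.** *Let $\bar u$ be a phantom, let $A$ be Gaussian, and fix $\varepsilon>0$.*

(a) *If $m\ge(2\kappa+\varepsilon)N^2/\log N$, then w.h.p. $\bar u$ is the unique solution of (1.1).*

(b) *If $m\le(2\kappa-\varepsilon)N^2/\log N$, then w.h.p. $\bar u$ is not a local minimizer of (1.1).*

**Remark 2.1.** Theorem 2.1 concerns global minimality for all gradient-sparse images at once. Theorem 2.2 concerns local minimality for a single regular image. The uniform and nonuniform thresholds, and the local and global ones, thus coincide to leading order. Even one bright pixel on a dark background requires $(2\kappa+o(1))n/\log n$ measurements.

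## 3. MRI Reconstruction

We turn to deterministic $A\ne0$. Let $P$ be the orthogonal projector of the real image space onto $V=(\ker A)^\perp$, and put

$$\mu=\max_pP_{pp}.$$

If $A$ samples the discrete Fourier transform on a mask $\Omega$, then $P$ retains the frequencies in $\Omega\cup(-\Omega)$. In that case $\mu=|\Omega\cup(-\Omega)|/n\le2|\Omega|/n$, whatever the shape of the mask.

### 3.1. Fitting arbitrary data at almost no cost

The following theorem shows that when $\mu$ is small, the optimal value of (1.1) is nearly zero for every image. The proof combines sampling of subspaces of $\ell_1$, in the manner of Talagrand [14], with repeated rounding. Exponentially accurate one-bit approximation of bandlimited functions is due to Güntürk [8]. Here the spectrum is arbitrary and the quantized image must have zero energy.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $R\ge1$ be an integer with $\mu\log n\le c_0R^{-8}$. For every image $f$ there is an image $z$ such that*

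$$Az=Af,\qquad\|z\|_\infty\le72R\,\|f\|_\infty,\qquad E(z)\le8n\,2^{-R}\|f\|_\infty.$$

*Proof.* We have $\sum_{p'}P_{pp'}^2=P_{pp}\le\mu$. If an image $\xi$ has independent centered entries bounded by one, the subgaussian maximal inequality therefore gives

$$\mathbf E\|P\xi\|_\infty\le\gamma:=\sqrt{2\mu\log(2n)}.\tag{3.1}$$

*Step 1: a random phase.* Put $K=18R$ and $\ell=36K$. Since $\mu\ge1/n$, we have $\ell\le N$ if $c_0$ is small. Partition $\mathbb Z_N$ into intervals with lengths in $[\ell,2\ell)$, and call their products *cells*. For each cell $\Gamma$ let

$$\chi_\Gamma(p)=\max\{0,\,1-\operatorname{dist}_\infty(p,\Gamma)/\ell\}.$$

Let the variables $U_\Gamma$ be independent and uniform on $[0,K)$. Choose $\omega\in[5/2,7/2]$ with $\omega N\in K\mathbb Z$, and define

$$\psi(x,y)=\omega(y-x)+\sum_\Gamma U_\Gamma\chi_\Gamma(x,y)\pmod K.$$

This is well defined on $\mathbb T$, and it has three properties.

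(i) A step by $e_2$ increases $\psi$ by an amount in $[2,4]$, and a step by $e_1$ decreases it by such an amount. Indeed, at most nine functions $\chi_\Gamma$ are nonzero at a pixel, so the random sum changes by at most $18K/\ell=1/2$.

(ii) Each $\psi(p)$ is uniform on $\mathbb R/K\mathbb Z$, because $\chi_\Gamma(p)=1$ for the cell containing $p$.

(iii) The pixels can be split into $M\le(8\ell)^2$ classes, within each of which the variables $\psi(p)$ are independent. Indeed, pixels at distance at least $4\ell$ involve disjoint sets of the $U_\Gamma$, and we may color greedily.

*Step 2: images of zero energy.* Divide $\mathbb R/K\mathbb Z$ into consecutive half-open arcs

$$I_1^-,J_1,I_1^+,\ \dots,\ I_R^-,J_R,I_R^+,$$

where $I_r^\pm$ has length 8 and $J_r$ has length 2. Let $G_r=\psi^{-1}(J_r)$. Let $b$ equal $\pm2^{1-r}$ on $\psi^{-1}(I_r^\pm)$ and zero on the sets $G_r$. We claim that

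$$E\Big(b+\sum_{r=1}^Rz_r\Big)=0\tag{3.2}$$

whenever each $z_r$ takes values $\pm2^{1-r}$ on $G_r$ and vanishes elsewhere.

If $\psi(p)$ lies in an arc of length 8, then by (i) one of $\psi(p+e_1),\psi(p+e_2)$ lies in the same arc. If $\psi(p)\in J_r$, then $\psi(p+e_1)\in I_r^-$ and $\psi(p+e_2)\in I_r^+$, so either choice of sign at $p$ agrees with a neighbor. In both cases one component of the gradient vanishes, which proves (3.2).

*Step 3: each $G_r$ can reproduce any data.* Put $\theta=1/(9R)$. By (ii), $\mathbf Eb(p)=0$ and $\mathbf P(p\in G_r)=\theta$. By (iii) and (3.1), $\mathbf E\|Pb\|_\infty\le M\gamma$. Define

$$\Xi_r=\sup_{v\in V,\ \|v\|_1\le1}\Big|\sum_p(1_{G_r}(p)-\theta)\,|v(p)|\Big|.$$

Split this sum into the classes of (iii), and let $\epsilon_p$ be independent random signs. Symmetrization and the contraction principle [10, Lemma 6.3 and Theorem 4.12] each cost a factor 2. They bound the expected contribution of a class $T$ by

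$$4\,\mathbf E\sup_{v\in V,\ \|v\|_1\le1}\Big|\sum_{p\in T\cap G_r}\epsilon_pv(p)\Big|\le4\,\mathbf E\|P(\epsilon1_{T\cap G_r})\|_\infty\le4\gamma.$$

Consequently, if $c_0$ is small,

$$\mathbf E\Big[\|Pb\|_\infty+\sum_r\Xi_r\Big]\le5RM\gamma\le CR^3\sqrt{\mu\log n}\le\theta/8.$$

In particular $\gamma\le\theta/8$. Fix an outcome with $\|Pb\|_\infty\le\theta/4$ and all $\Xi_r\le\theta/2$. Then for every image $w$ and every $v\in V$,

$$|\langle w,v\rangle|\le\|w\|_\infty\|v\|_1\le\frac2\theta\|w\|_\infty\sum_{p\in G_r}|v(p)|.$$

By the Hahn–Banach theorem, there is an image $\tilde w$ supported on $G_r$ with

$$P\tilde w=Pw,\qquad\|\tilde w\|_\infty\le\frac2\theta\|w\|_\infty.\tag{3.3}$$

*Step 4: rounding.* By homogeneity, assume $\|f\|_\infty=\theta/4$. Put $w_1=f-Pb$. Suppose $\|w_r\|_\infty\le\theta2^{-r}$, which holds for $r=1$. By (3.3) there is $\tilde w_r$ supported on $G_r$ with $P\tilde w_r=Pw_r$ and $\|\tilde w_r\|_\infty\le2^{1-r}$.

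Round its entries on $G_r$ independently to $\pm2^{1-r}$, preserving their means, and call the result $z_r$. By (3.1), for some outcome the image $w_{r+1}:=P(\tilde w_r-z_r)$ satisfies

$$\|w_{r+1}\|_\infty\le2^{2-r}\gamma\le\theta2^{-r-1}.$$

After $R$ steps put $z=b+\sum_rz_r+w_{R+1}$. The identities $Pw_r=Pz_r+Pw_{r+1}$ give $Pz=Pf$. Also $\|z\|_\infty\le2=72R\|f\|_\infty$. Finally, by (3.2) and (2.2),

$$E(z)\le4\|w_{R+1}\|_1\le8n2^{-R}\|f\|_\infty.\qquad\square$$

### 3.2. Failure for every small Fourier mask

**Theorem 3.2.** *Let $A$ sample the Fourier transform on a mask $\Omega$ with $1\le|\Omega|\le n/\log^{10}n$. The following hold for all large $N$, uniformly in $\Omega$.*

(a) *For every image $\bar u$, the optimal value of (1.1) is at most*

$$\exp\Big(-c\Big(\frac n{|\Omega|\log n}\Big)^{1/8}\Big)\|\bar u\|_\infty.$$

(b) *If $\bar u$ is a fixed phantom, then $E(\bar u)\ge cN$ and $\bar u$ is not a local minimizer of (1.1).*

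*Proof.* (a) Apply Theorem 3.1 with $R=\lfloor(c_0n/(2|\Omega|\log n))^{1/8}\rfloor$. Since $R\ge c\log^{9/8}n$, the factor $8n$ is absorbed in the exponential.

(b) Let $X$ be given by Lemma 2.1. By its construction each pixel of $X$ contributes the same positive amount to $E(\bar u)$, independent of $N$. So $E(\bar u)\ge cN$.

The direction in Lemma 2.2 is $g=\pm1_X$. Write $\hat g$ for its unnormalized Fourier transform. The left side of (2.3) equals $n^{-1}\sum_\xi|\hat g(\xi)|^4$, so the Cauchy–Schwarz inequality gives

$$\|Pg\|_2^2=\frac1n\sum_{\xi\in\Omega\cup(-\Omega)}|\hat g(\xi)|^2\le C\sqrt\mu\,N\sqrt{\log N}\le\frac{CN}{\log^{9/2}n}.$$

Put $\tau=\log^{-2}n$ and write $Pg=f+w$, where $w$ retains the entries of modulus above $\tau$. Then

$$\|f\|_\infty\le\tau,\qquad\|w\|_1\le\|Pg\|_2^2/\tau=o(N).$$

Theorem 3.1 applies with $R=\lceil3\log_2n\rceil$. It gives $z$ with $Az=Af$, $\|z\|_\infty=o(1)$ and $E(z)=o(1)$. Now $g-z-w\in\ker A$. Since $|X|\ge cN$ and $k\le CN$, Lemma 2.2 shows that this is a descent direction. $\square$

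**Remark 3.1.** A radial line contains $O(N)$ frequencies. Hence at least $cN/\log^{10}N$ projections are necessary for the phantom to be a local minimizer, even if the angles are chosen with knowledge of the phantom. With 8 projections, the optimal value is at most $\exp(-c(N/\log N)^{1/8})$, while the phantom has energy of order $N$.

**Remark 3.2.** The competitors in Theorems 2.2 and 3.2 have exactly the same data as $\bar u$. So $\bar u$ also fails to be a local minimizer of $\frac12\|Au-A\bar u\|_2^2+\lambda E(u)$, for every $\lambda>0$.

## 4. The Weighted Model and the DCA

In this section $N$ is a power of two and $A$ is Gaussian with $m\le n$. The positive statements are short consequences of the strengthened Sobolev inequality of Needell and Ward [12, Section 4]. It states that if $A/\sqrt m$, composed with the inverse Haar transform, has the RIP of order $2s$ at level $1/3$, then

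$$\|h\|_2\le Cs^{-1/2}\log(n/s)\,\|Dh\|_1\quad\text{for all }h\in\ker A.$$

A Gaussian matrix with $m\ge C\log n$ has this property w.h.p. for $s=\lfloor cm/\log n\rfloor$. Thus w.h.p.

$$\|h\|_2\le C\sqrt{\frac{\log^3n}m}\,\|Dh\|_1\quad\text{for all }h\in\ker A.\tag{4.1}$$

### 4.1. Dependence on the weight

The upper bound obtained from (4.1) grows like $(1-\alpha)^{-2}$. Theorem 3.1 shows that this growth is necessary.

**Theorem 4.1.** *Let $\bar u$ be regular and $\alpha=\alpha_N\in[1/2,1)$. Consider the minimization of $E_\alpha$ subject to $Au=A\bar u$.*

(a) *If $m\ge Ck\log^3n/(1-\alpha)^2$, then w.h.p. $\bar u$ is the unique minimizer.*

(b) *If*

$$1\le m\le\min\Big\{\frac k{(1-\alpha)^2\log^5n},\ \frac n{\log^{10}n}\Big\},$$

*then w.h.p. $\bar u$ is not a local minimizer.*

*Proof.* (a) The integrand of $E_\alpha$ is 1-Lipschitz in each variable and is at least $(1-\alpha)|\cdot|_1$. By (2.2),

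$$E_\alpha(\bar u+h)-E_\alpha(\bar u)\ge(1-\alpha)\|Dh\|_1-8\sqrt k\,\|h\|_2.$$

By (4.1) this is positive for all nonzero $h\in\ker A$.

(b) Here $P$ is a uniformly random projector of rank $m$. Chi-square tail bounds give $\mu\le C(m+\log n)/n$ w.h.p. So Theorem 3.1 applies with $R=\lceil3\log_2n\rceil$.

Take a separated $X$ with $|X|\ge ck$, and $g$ as in Lemma 2.2. Write $Pg=\varrho g+v$ with $v\perp g$. Then $\varrho=\|Pg\|_2^2/\|g\|_2^2$ has mean $m/n$, so w.h.p. $\varrho\le m\log n/n$. We have $\|v\|_2^2\le\varrho k$, and the direction of $v$ is uniform in $g^\perp$. Hence w.h.p.

$$\|v\|_\infty\le C\sqrt{\frac{\log n}n}\,\|v\|_2\le\frac{C\sqrt{km}\,\log n}n.$$

The image $f=v/(1-\varrho)$ satisfies $Pf=Pg$. Theorem 3.1 therefore gives $z$ with $g-z\in\ker A$, $E(z)=o(1)$ and

$$\|z\|_\infty\le\frac{C\sqrt{km}\,\log^2n}n=o(1).$$

By (1.2), (2.2) and both parts of Lemma 2.2, for small $s>0$,

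$$\frac{E_\alpha(\bar u+s(g-z))-E_\alpha(\bar u)}s\le-\frac{|X|}4+E(z)+12k\|z\|_\infty+4(1-\alpha)n\|z\|_\infty.$$

The last term is $O(k/\sqrt{\log n})$ and the two before it are $o(k)$. So the right side is negative. $\square$

### 4.2. What the DCA computes

The DCA for (1.1), with exactly solved subproblems, starts from $u^0=0$ and sets

$$u^{j+1}\in\arg\min_{Au=A\bar u}\ \|Du\|_1-\sum_p\langle t^j(p),Du(p)\rangle,\qquad t^j(p)=\frac{Du^j(p)}{|Du^j(p)|_2}.$$

We take $t^j(p)=0$ where $Du^j(p)=0$, which is the choice of subgradient made for vectors in [17, (3.2)].

**Corollary 4.1.** *Fix $\varepsilon\in(0,1)$. If $\bar u$ is regular and*

$$Ck\log^3n\le m\le(1-\varepsilon)m_*,$$

*then w.h.p. $u^j=\bar u$ for every $j\ge1$, although $\bar u$ is not a local minimizer of (1.1).*

*Proof.* If $u^j$ is $0$ or $\bar u$, then $t^j$ vanishes outside $S$. Passing from $\bar u$ to $\bar u+h$ therefore increases the objective of the subproblem by at least

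$$\sum_{p\notin S}|Dh(p)|_1-2\sum_{p\in S}|Dh(p)|_1\ge\|Dh\|_1-12\sqrt k\,\|h\|_2.$$

By (4.1) this is positive on $\ker A\setminus\{0\}$, so $u^{j+1}=\bar u$. The second assertion is Theorem 2.2. $\square$

**Remark 4.1.** It is known that the DCA can stop at a point admitting a descent direction when the subtracted function is nonsmooth [13]. Corollary 4.1 shows that for (1.1) exact recovery depends on this behavior over almost the whole polynomial range of $m$ between $k$ and $n$. In that range, a method that always returned a local or global minimizer would w.h.p. fail to return the image.

## 5. Concluding Remarks

For regular images and Gaussian data, $\ell_{1-2}$ on the gradient has the sharp recovery threshold $2\kappa n/\log(n/k)$. It is set by the entropy of the zero-energy images, and sparsity enters only through a logarithm. For Fourier data, every mask with at most $n/\log^{10}n$ frequencies fails on a phantom. A weight $\alpha<1$ restores near-linear dependence on $k$, at the price of a factor $(1-\alpha)^{-2}$.

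These results are asymptotic. Our constants do not decide the particular $256\times256$ instance of [17], and nothing here contradicts the computation reported there. They show that at high resolution such a reconstruction cannot be explained by minimality for (1.1).

We do not know the sharp threshold for Fourier masks, and we do not expect the exponent 10 to be optimal. It also remains to quantify the advantage of the DCA iterates over TV when the first iterate is not yet exact.

## Appendix: Proof of Lemma 2.1

Each row and column meets each filled ellipse in an interval, so $k\le CN$.

The boundaries of two distinct ellipses meet in at most four points. We can therefore choose a point on the upper boundary of the first ellipse that lies on no other boundary and has tangent slope in $(-0.9,-0.6)$. In a neighborhood of this point, of diameter less than $1/2$,

$$F(x,y)=a_0+a_1\,1_{\{y\le\zeta(x)\}},\qquad a_1\ne0,\quad-0.9\le\zeta'\le-0.6,\quad\zeta''\le-c.$$

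Put $H(i)=\lfloor N\zeta(i/N)\rfloor$. Let $i$ range over an interval $I$ of at least $cN$ integers, chosen so that the pixels within distance two of $(i,H(i))$ correspond to points of this neighborhood.

The drops $H(i)-H(i+1)$ lie in $\{0,1\}$, and their average is at least $0.6-o(1)$. So a fraction at least $0.2-o(1)$ of the indices satisfy

$$H(i-1)-H(i)=H(i)-H(i+1)=1.$$

For such an index, let $p=(i,H(i))$. Then $D_1\bar u(p)=D_2\bar u(p)=-a_1$. The four pixels $p-e_1$, $p-e_1+e_2$, $p-e_2$ and $p-e_2+e_1$ all lie in the first ellipse, so $p$ is removable. A separated subset $X$ of these pixels has $|X|\ge cN$. Since $X\subseteq S$, we get $k\ge cN$, and the phantom is regular.

It remains to prove (2.3). Let $r(d)$ count the pairs in $X^2$ with difference $d=(d_1,d_2)$. The diameter of $X$ is less than $N/2$, so differences may be taken in $\mathbb Z^2$. For $d_1\ne0$, the function

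$$x\mapsto N\zeta\big((x+d_1)/N\big)-N\zeta(x/N)$$

is monotone, with derivative of modulus at least $c|d_1|/N$. If $H(i+d_1)-H(i)=d_2$, its value at $i$ is within one of $d_2$. Hence $r(d)\le CN/|d_1|$.

For each $d_1$, at most $N$ pairs in $X^2$ have horizontal difference $d_1$, and $d_1=0$ forces $d=0$. The left side of (2.3) is therefore

$$\sum_{p,p'\in X}r(p-p')\le N^2+2N\sum_{j=1}^N\frac{CN}j\le CN^2\log N.\qquad\square$$
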